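# Unconditionally Private Articulation Point Identification Has Exponential Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed identification of articulation points (APs) is often expected to keep the topology private. This paper studies the price of that requirement in connected synchronous networks of $n$ nodes without shared randomness, against any one honest-but-curious node of unlimited computing power. We give an $(n-1)$-round algorithm that reveals to each node only its own AP status, up to arbitrarily small statistical leakage. We then prove that exponential communication is unavoidable. If nodes may also learn their $r$-hop neighborhoods and the leakage is a sufficiently small constant, the optimal number of bits per link lies between $2^{\Omega(n/r)}$ and $n^{O((n/r)\log^* n)}$. For $r=1$ and any fixed degree bound of at least three, it is $2^{\Theta(n)}$.

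## 1. Introduction

### 1.1 Motivation and Literature Review

An *articulation point* (AP) is a node whose failure disconnects a network. When privacy is not a concern, APs are cheap to find. Given a leader, $O(n)$ rounds and $O(n)$ bits per link suffice (Métivier et al., 2015).

In many networks the topology is itself confidential. Xie et al. (2025) identify APs and monitor biconnectivity in time-varying networks by a maximum consensus protocol, in which nodes exchange distance vectors instead of adjacency lists. They support its privacy with an example of different networks that give one node the same distances. Other networks are not protected: the end node of a path recovers the whole topology from its distance vector. This leaves a basic question. Can nodes find out whether they are APs and learn nothing else, or nothing beyond a few hops, and at what cost?

The appropriate definition of privacy comes from *topology-hiding computation* (Moran et al., 2015). Against computationally bounded passive nodes, standard cryptographic assumptions give polynomial-cost protocols on all connected graphs (Akavia et al., 2020). Dufoulon et al. (2026) obtain fast private algorithms for maximal independent sets, also under such assumptions. The compiler of Parter and Yogev (2019) is unconditional, but treats the topology as public.

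The closest work concerns unconditional topology hiding (Ball et al., 2019, 2023; Banoun et al., 2024). Ball et al. (2023) show that general computation against one curious node is unconditionally feasible on biconnected graphs, whereas on all connected graphs it requires key agreement. They also identify hiding the direction of a sender as an obstacle. These results do not settle AP identification, a specific task in which biconnectivity cannot be promised. To our knowledge, no superpolynomial communication lower bound was known for a task that is feasible in this model.

### 1.2 Statement of Contributions

All results concern a single honest-but-curious node of unlimited computing power, in a connected synchronous network without shared randomness. The contributions are threefold.

- **Feasibility.** APs can be identified on every such network in $n-1$ rounds, with each node learning only its own status. The leakage can be made arbitrarily small, or zero at a higher cost (Theorem 1). The method extends to the biconnectivity check and to topologies that change between runs.
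- **An exponential lower bound.** Every algorithm that hides the topology beyond $r$ hops, up to a small absolute constant leakage, needs $2^{\Omega(n/r)}$ bits per link. This holds even if privacy is demanded only on trees of maximum degree three, and even if the whole AP set may be disclosed (Theorem 2).
- **Matching upper bounds.** The exponent $n/r$ is optimal up to a factor $O(\log n\log^* n)$ for every $r$ (Theorem 1). It is optimal up to a constant for $r=1$ and bounded degree (Theorem 3).

In particular, polynomial communication can provide this level of privacy only outside a radius of $\Omega(n/\log n)$ hops.

## 2. Problem Formulation

### 2.1 Notation and Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$ and $n\ge3$. The neighbors of node $i$ form the set $\mathcal N_i$. Node $i$ is an AP if $\mathcal G-i$ is disconnected. A connected graph with at least three nodes and no AP is *biconnected*. A *block* is a maximal biconnected subgraph or a bridge. All paths are simple.

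The *$r$-hop neighborhood* of $i$ is the set of edges having an endpoint within distance $r-1$ of $i$. For $r=1$ it specifies exactly $\mathcal N_i$.

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\log^*$ for the iterated logarithm. The *bias* of a random bit $y$ is $\Pr(y=0)-\Pr(y=1)$.

### 2.2 Problem Settings

Each node initially knows $n$, its ID and the IDs of its neighbors. Nodes have independent private coins, and local computation is unrestricted. An algorithm runs for $T$ synchronous rounds. In each round, each node sends one $w$-bit word to each neighbor, with silence counted as one of the words. The *cost* is $B=wT$ bits per link and direction.

An algorithm has *error* $\delta$ if, on every connected graph, each node outputs its correct AP status with probability at least $1-\delta$. All nodes follow the algorithm and do not collude. The *record* of a node consists of its coins and all messages it receives.

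**Definition 1.** An algorithm is *$(r,\varepsilon)$-private* if the following holds for every node $i$. Whenever $i$ has the same $r$-hop neighborhood and the same AP status in two connected graphs on $\mathcal V$, its records in the two graphs are within total variation distance $\varepsilon$.

Thus $(1,0)$-privacy means that a node learns nothing except its own status.

### 2.3 Preliminaries on Statistical Distance

Let $d_{\rm TV}$ denote total variation distance, and let $\rho(P,Q)=\sum\sqrt{PQ}$. We use the standard relations
$$d_{\rm TV}(P,Q)=\mathbb E_P(1-Q/P)^+,\qquad 1-\rho\le d_{\rm TV}\le\sqrt{1-\rho^2}.\tag{1}$$

We also use the leftover hash lemma (Håstad et al., 1999). Let $E$ be a random binary vector taking each value with probability at most $\pi$. Let $A$ be an independent uniform binary Toeplitz matrix with $q$ rows. Then $(A,AE)$ is within distance $\frac12\sqrt{2^q\pi}$ of $A$ paired with an independent uniform vector.

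## 3. Hidden Correlation Mechanism

This section lets two nodes $a,b$ of a graph $\mathcal H$ obtain bits that are correlated exactly when $a$ and $b$ are connected. The strength of the correlation does not depend on how they are connected, and each individual node receives only noise.

IDs in $\mathcal V$ that do not occur in $\mathcal H$ are treated as isolated nodes. Let $m\ge2$ be a known bound on the component sizes of $\mathcal H$. Put $f=1$ if $a$ and $b$ are connected, and $f=0$ otherwise.

### 3.1 Signed Connectivity Tests

A *test* consists of the following data:

- a sign $\pm1$ and a set $S\ni a,b$ of at most $m$ nodes;
- conditions "$(u,u')$ is an edge" or "$(u,u')$ is not an edge", with $u,u'\in S$;
- for each $u\in S$, an $a$–$b$ path through $u$ all of whose edges are required by the conditions.

The graph $\mathcal H$ *passes* the test if all conditions hold.

**Lemma 1.** For given $n,m,a,b$, there is a list of at most $K=n^{10m}$ tests such that, for every $\mathcal H$ as above, the signs of the passed tests sum to $f$.

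*Proof.* See Appendix A.

**Example 1.** If the only possible edges are $(a,x),(x,b),(a,y),(y,b)$, three tests suffice. Two have sign $+1$ and require one route each. The third has sign $-1$ and requires both routes. One route and two routes then give the same sum.

Such cancellations are familiar from network reliability (Satyanarayana and Prabhakar, 1978). Their role here is to place every node that checks a condition on an $a$–$b$ path.

### 3.2 Algorithm and Analysis

**Algorithm 1 (Correlated bits for $a$ and $b$).**

1. For each path of each test $\gamma$, node $a$ draws a uniform initial bit.
2. The nodes of the path act in order. A node keeps the incoming bit (for $a$, the initial bit) if all conditions of $\gamma$ involving it hold. Otherwise it draws a fresh uniform bit. It sends the result to the next node of the path, if that node is its neighbor. The result at $b$ is the final bit.
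3. Node $a$ sets $y_\gamma$ to the XOR of its initial bits for $\gamma$, flipped if the sign is $-1$. Node $b$ sets $y'_\gamma$ to the XOR of its final bits for $\gamma$. Both pad their lists to length $K$ with fresh bits.
4. Independently, $a$ and $b$ each output a uniformly chosen entry of their list. Call these outputs $y$ and $y'$.

**Lemma 2.** Algorithm 1 takes at most $m-1$ rounds and sends at most $mK$ bits per link. Each of $y,y'$ is uniform, and $y\oplus y'$ has bias $cf$, where $c=K^{-2}$. The bits received by any one node are uniform, mutually independent and independent of its coins. Their schedule depends only on its neighbor list.

*Proof.* Suppose $\gamma$ is passed. Then every initial bit reaches $b$, so the bias of $y_\gamma\oplus y'_\gamma$ equals the sign of $\gamma$.

Suppose instead that a condition involving $u$ fails. On the path assigned to $u$, consider the last node with a failed condition. Its fresh bit becomes the final bit, so $y_\gamma$ and $y'_\gamma$ are independent.

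All entries are uniform, and different tests use independent coins. By Lemma 1, the bias of $y\oplus y'$ is therefore $f/K^2$.

Finally, a node receives one bit for each path on which its predecessor is its neighbor. That bit was drawn by a different node and is used on no other path. ∎

## 4. Private Distributed AP Identification

### 4.1 Identification Criterion

Let $\mathcal N_v=\{a_1<\dots<a_d\}$. Node $v$ is not an AP if and only if $a_1$ is connected to every $a_i$ in $\mathcal G-v$. Node $v$ must learn this conjunction without learning its individual terms, which we achieve by hashing. Its neighbors must not learn $\mathcal N_v$, so they prepare replies for every candidate set.

Let $h$ be the binary entropy of $(1-c)/2$, and put $g=1-h\ge c^2/2$. Call a string of $L$ bits *typical* if its probability, for independent bits of bias $c$, lies between $2^{-L(h+g/(4n))}$ and $2^{-L(h-g/(4n))}$.

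**Algorithm 2 (AP identification for node $v$).** Take $\mathcal H=\mathcal G-v$ and $m=n-1$. The instances for all $v$ run in parallel with independent coins.

1. For every $D=\{a_1<\dots<a_d\}\subseteq\mathcal V\setminus\{v\}$ with $d\ge2$, every tag $t\in\{0,1\}$ and every $i\in\{2,\dots,d\}$, run $L$ parallel copies of Algorithm 1 for $(a_1,a_i)$. For each $(D,t)$, node $a_1$ obtains strings $Y=(Y_2,\dots,Y_d)$ and node $a_i$ obtains a string $Y'_i$.
2. During the first round, $v$ draws a uniform tag $t_D$ for each $D$ and sends it to its neighbors in $D$. As the only exception, the tag for $a_1$ is $1-t_D$ when $D\ne\mathcal N_v$.
3. Each neighbor in $D$ replies using the strings of the tag it received. For $i\ge2$, node $a_i$ sends $Y'_i$. Node $a_1$ sends $(A,AY)$, where $A$ is a fresh uniform binary Toeplitz matrix with $q=\lceil L((d-1)h+g/2)\rceil$ rows.
4. For $D=\mathcal N_v$, node $v$ computes $AY\oplus AY'$, where $Y'=(Y'_2,\dots,Y'_d)$. It outputs "not an AP" exactly when this vector equals $Ae$ for some concatenation $e$ of $d-1$ typical strings. A node of degree one always outputs "not an AP".

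**Theorem 1 (Private identification).** Let $0<\varepsilon\le1/3$.

(a) For a suitable $L$, Algorithm 2 is $(1,\varepsilon)$-private, has error $\varepsilon$, takes $n-1$ rounds and has cost $n^{O(n)}\log(1/\varepsilon)$.

(b) A variant with the same error and number of rounds is $(1,0)$-private and has cost $n^{O(n^2)}\log(1/\varepsilon)$.

(c) For every $1\le r\le n$, there is an $(r,\varepsilon)$-private algorithm with error $\varepsilon$, $O(n)$ rounds and cost $n^{O((n/r)\log^* n)}\log(1/\varepsilon)$.

*Proof.* See Appendix B.

### 4.2 Biconnectivity Check and Time-Varying Networks

**Corollary 1.** In $2(n-1)$ rounds and at cost $n^{O(n)}\log(1/\varepsilon)$, each node can learn both its AP status and whether $\mathcal G$ is biconnected, with error $\varepsilon$. Its records are within distance $\varepsilon$ on any two connected graphs that give it the same neighbors and the same two answers.

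*Proof.* See Appendix B.

**Remark 1.** In a time-varying network, Algorithm 2 can be repeated with fresh coins in epochs of $n-1$ rounds. Any $2n$ rounds with a fixed connected topology contain a full epoch, which restores the outputs with error $\varepsilon$. Suppose that the graphs are connected and change only between epochs. By independence, two sequences of $J$ graphs that give a node the same neighbors and statuses then give it records within distance $J\varepsilon$. No privacy is claimed for an epoch during which an edge changes.

## 5. Communication Cost of Privacy Preservation

### 5.1 Lower Bound

The exponential cost in Theorem 1 cannot be avoided by any design.

**Theorem 2 (Exponential lower bound).** Let $r\ge1$ and $k=\lfloor (n-2)/(8r+12)\rfloor\ge1$. Suppose an algorithm has error $1/3$ on connected graphs of maximum degree three. Suppose also that it satisfies Definition 1 with $\varepsilon=10^{-11}$ for all pairs of trees of maximum degree three that have the same AP set. Then
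$$B>10^{-7}\left(e^{k/400}-2\right).$$
In particular, $B=2^{\Omega(n/r)}$ as $n/r\to\infty$.

*Proof.* See Appendices C and D. The constants are not optimized.

### 5.2 The Hard Networks

A *fork* consists of a center and two *arms*, each a path of $r+1$ further nodes. The node of an arm at distance $r$ from the center is its *socket*. One arm is declared *live* and the other *dead*. A *chain* is a sequence of $k$ forks in which each live socket is joined to the next center.

Take four chains and two further nodes $p,p'$, connected as follows:

- $p$ is adjacent to the first centers of chains 1 and 2;
- $p'$ is adjacent to the first centers of chains 3 and 4;
- an edge $e_1$ joins the last live sockets of chains 1 and 3;
- an edge $e_2$ joins the last live sockets of chains 2 and 4.

Spare nodes extend one fixed arm beyond its tip, and all IDs are fixed.

```
      +-- chain 1 --(e1)-- chain 3 --+
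      p                              p'
      +-- chain 2 --(e2)-- chain 4 --+
```
*Fig. 1. The unique cycle of the network $\mathcal G_\sigma$.*

A *configuration* $\sigma$ specifies all $4k$ live arms and defines a graph $\mathcal G_\sigma$ of maximum degree three. Put $\mathcal T_1=\mathcal G_\sigma-e_2$ and $\mathcal T_2=\mathcal G_\sigma-e_1$. For all $\sigma$, these trees have the same leaves and hence the same AP set. Node $p$ is an AP in the trees but not in $\mathcal G_\sigma$.

**Remark 2.** The idea of the proof is as follows. For $p$ to detect the cycle, information must travel along a chain. A center may not learn which of its arms is live, so the dead arm must appear to supply as much information as the live one. In a tree the two supplies add up. The amount forwarded therefore doubles at every fork.

### 5.3 Tightness for Bounded Degree

**Theorem 3.** Fix $\Delta\ge3$ and $0<\varepsilon\le10^{-11}$. On connected graphs of maximum degree at most $\Delta$, the least cost of a $(1,\varepsilon)$-private algorithm with error $1/3$ is $2^{\Theta(n)}$. The implied constants may depend on $\Delta$ and $\varepsilon$.

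*Proof.* The lower bound is Theorem 2. The algorithm is given in Appendix E.

## 6. Conclusion

Nodes of any connected synchronous network can determine their AP status with unconditional privacy against a single curious node. Without shared randomness, and with leakage below a small constant, this costs exponentially many bits. Conceding an $r$-hop neighborhood divides the exponent only by about $r$. Open questions include closing the logarithmic gap in the exponent, and finding the cost of the biconnectivity check when individual AP statuses are not required.

## Appendix A. Proof of Lemma 1

All sets in this proof contain $a$ and $b$. Let $f(S)$ indicate that $a$ and $b$ are connected in the induced graph $\mathcal H[S]$. Let $\mathcal H_S$ be $\mathcal H[S]$ together with a new node $*$ adjacent to $a$ and $b$.

**Cancellation.** Möbius inversion gives
$$f=\sum_S\mu(S),\qquad \mu(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(S').\tag{A.1}$$

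Suppose $\mathcal H_S$ is not biconnected. Then some $u\in S$ lies on no $a$–$b$ path of $\mathcal H[S]$, because a union of cycles through the edge $(*,a)$ is biconnected. If $u\in\{a,b\}$, every term of $\mu(S)$ vanishes. Otherwise $f(S')=f(S'\cup\{u\})$ for all $S'\subseteq S$, and the terms cancel in pairs.

Hence only sets with $\mathcal H_S$ biconnected contribute. Such a set lies in one component of $\mathcal H$, so $|S|\le m$.

**Scans.** To *scan* $S$, start from the graph $F$ on $S\cup\{*\}$ with edges $(*,a)$ and $(*,b)$. Go through the pairs of $S$ in lexicographic order. Skip a pair if it lies on a common cycle of the current $F$. Otherwise ask whether it is an edge of $\mathcal H$, and if so add it to $F$. An *outcome* is the resulting list of questions and answers. Each $\mathcal H$ is consistent with exactly one outcome.

Skipped pairs lie within blocks of $F$, so the blocks of the final $F$ and of $\mathcal H_S$ have the same node sets. The outcome therefore determines $f(S)$ and whether $\mathcal H_S$ is biconnected.

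At most $|S|-2$ added edges join two components, and each of these creates one block. Every other added edge merges blocks, which can happen at most $|S|-1$ times. An outcome is determined by its added edges, of which there are fewer than $2m$. Each set thus has at most $n^{4m}$ outcomes.

**Tests.** Create one test for each choice of:

- sets $S'\subseteq S$ with $|S|\le m$;
- an outcome for $S$ whose graph $F$ is biconnected;
- an outcome for $S'$ with $f(S')=1$.

The conditions are the answers in both outcomes, and the sign is $(-1)^{|S\setminus S'|}$. In the biconnected graph $F$, each $u\in S$ shares a cycle with $*$. Deleting $*$ from that cycle gives the required path.

There are at most $n^m2^mn^{8m}\le K$ tests. By (A.1), the signs of the passed tests sum to $f$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

**Part (a).** In the instance of $v$, any other node receives only independent uniform bits. This follows from Lemma 2 and the choice of tags. Since the instances are independent, it remains to study the replies received by $v$.

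For $D\ne\mathcal N_v$, node $a_1$ uses a different tag from the other nodes. The strings used are then independent and uniform, so the law of these replies depends only on $\mathcal N_v$.

For $D=\mathcal N_v$, put $E_i=Y_i\oplus Y'_i$ and $E=(E_2,\dots,E_d)$. The string $Y'$ is uniform and independent of $E$, and the replies are a fixed function of $(Y',A,AE)$. All bits of $E$ are independent. Those of $E_i$ have bias $c$ if $a_1$ and $a_i$ are connected in $\mathcal G-v$, and bias $0$ otherwise. By Hoeffding's inequality, a string $E_i$ of bias $c$ is atypical with probability at most
$$\beta=2\exp\left(-Lg^2/(8n^2)\right).$$

Suppose $v$ is not an AP. Then every $E_i$ has bias $c$, so the law of the replies depends only on $\mathcal N_v$. The output is wrong with probability at most $n\beta$.

Suppose $v$ is an AP. Then some $E_i$ is uniform. Condition on all biased strings being typical, and assume $n\beta\le1/2$. Each value of $E$ now has probability at most
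$$2\cdot2^{-L[1+(d-2)(h-g/(4n))]}\le2^{\,1-L[(d-1)h+3g/4]}.$$
By the leftover hash lemma, the unconditioned pair $(A,AE)$ is within $\zeta=n\beta+2^{-Lg/8}$ of $A$ paired with a uniform vector. The records of $v$ in two such graphs are therefore within $2\zeta$.

There are at most $2^{L[(d-1)h+g/4]}$ concatenations of typical strings. A uniform vector thus passes Step 4 with probability at most $2^{-Lg/4}$, and the error is at most $\zeta+2^{-Lg/4}$.

Taking $L=O(n^2c^{-4}\log(n/\varepsilon))$ gives the stated privacy, error and cost. Steps 1 and 2 take $n-2$ rounds, and Step 3 takes one.

**Part (b).** Let $a_1$ reply with $Y_2\oplus\dots\oplus Y_d$ instead. For $D=\mathcal N_v$, the replies are a fixed function of $Y'$ and $E_2\oplus\dots\oplus E_d$. The bits of the latter string are independent. Their bias is $c^{d-1}$ if $v$ is not an AP, and $0$ otherwise. Privacy is therefore perfect. With $L=O(c^{-2n}\log(1/\varepsilon))$, the empirical bias separates the two cases with error $\varepsilon$.

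**Part (c).** We first recall a standard deterministic clustering, in the style of Kutten and Peleg (1998). For $s\ge2$, it takes $O(s\log^*n)$ rounds and partitions a graph into clusters spanned by trees of diameter $O(s)$. Each cluster has at least $s$ nodes or is a whole component.

Start from singletons. In phase $j=0,\dots,\lceil\log_2s\rceil-1$, call a cluster *small* if it has fewer than $2^{j+1}$ nodes and is not a whole component. Each small cluster selects its lexicographically least outgoing edge, and these edges form a forest on the clusters. Among the selected edges joining two small clusters, find a maximal matching in $O(\log^*n)$ steps (Cole and Vishkin, 1986). Merge along the matching and along the edge selected by each unmatched small cluster.

By induction, after phase $j$ each cluster has at least $2^{j+1}$ nodes or is a whole component. A new cluster consists of a matched pair or a non-small cluster, with small clusters attached directly. Its tree therefore has diameter at most $2^{j+3}$. The phase takes $O(2^j\log^*n)$ rounds, which proves the stated properties.

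Now put $s=\lfloor r/(C\log^*n)\rfloor$ for a large constant $C$. If $s<2$, part (a) already gives the bound. Otherwise each node collects its $r$-hop neighborhood by flooding, which reveals nothing further.

Cluster $\mathcal G-v$. The $r$-hop neighborhood of a node determines its cluster, the spanning tree, the adjacent clusters and the connecting edges. If its cluster meets $\mathcal N_v$, the neighborhood also determines $\mathcal N_v$ and the clusters of all members of $\mathcal N_v$.

Contract each cluster and name it after its least ID, its *leader*. The contracted graph has components of size at most $m=\max(2,\lfloor n/s\rfloor)$. The leaders simulate $n$ batches of $L$ copies of Algorithm 1 on this graph, for every ordered pair of distinct IDs. They route the bits along the trees and the least connecting edges.

For $D=\mathcal N_v$, the leaders of $a_1$ and $a_i$ hand these nodes the outputs of their $i$-th batch as $Y_i$ and $Y'_i$. If the two nodes share a leader, it draws the two strings itself with the law of the connected case. Steps 3 and 4 then follow for this $D$ alone, without tags.

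The analysis for $v$ is unchanged. The record of any other node is a function of its $r$-hop neighborhood, the coins of its cluster and the bits entering its cluster. By Lemma 2, its law depends only on that neighborhood. The algorithm takes $O(r+ms)=O(n)$ rounds and has cost $n^{O(m)}\log(1/\varepsilon)$. ∎

**Corollary 1.** Run Algorithm 2 with parameter $\varepsilon/(4n)$, and let the nodes that output "AP" mark themselves. Redefine $f(S)$ to indicate that $\mathcal H[S]$ has an $a$–$b$ path and that no such path contains a marked node.

The cancellation in Appendix A still holds. The outcome of scanning $S'$ determines the nodes on $a$–$b$ paths, namely those in the block of $*$. We add to each test the conditions that these nodes are unmarked. Each node checks its own condition, so Lemma 2 also still holds.

Run Algorithm 2 again with these tests. A marked node sends mismatched tags for every $D$. Marked nodes and nodes of degree one answer "not biconnected". Every other node $v$ learns whether $f=1$ for all pairs $(a_1,a_i)$, and answers accordingly.

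Assume the marks are correct. If $\mathcal G$ is biconnected, all these values equal $1$. Otherwise the block of $v$ contains an AP $x\ne v$. This AP shares a cycle with the edge $(v,a_1)$, so $f=0$ for some pair. The answers are thus correct, and the privacy proof of part (a) applies.

The marks are incorrect with probability at most $\varepsilon/4$. Coupling the second run with a run on the correct marks bounds both the error and the distance by $\varepsilon/2+\varepsilon/(2n)\le\varepsilon$. ∎

## Appendix C. Information Flow in Trees

Fix any algorithm. Order its messages by round, and within a round by the IDs of sender and receiver. The *transcript* $Z_e$ is the sequence of messages on edge $e$. Conditional laws on histories of probability zero are fixed arbitrarily. We use two elementary principles.

**Factorization.** Partition the nodes into parts. The joint law of the transcripts between different parts is a product with one factor per part. The factor of a part is the product, over its outgoing messages, of the probability of that message given its earlier incoming and outgoing messages. It depends only on the IDs and neighbor lists within that part.

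This holds because prescribing the transcripts imposes a separate condition on the coins of each part. In a tree, it follows that the two sides of an edge $e$ are independent given $Z_e$. Moreover, the conditional law of each side depends only on that side.

**Substitution.** Write a law by the chain rule, and replace some factors by other conditional probabilities given the same past. The result is again a probability law. Hence the product of the ratios of new to old factors has mean at most $1$ under the original law.

**Lemma 3.** Let $P,\tilde P$ be laws of a finite sequence $(U_t)$ with $d_{\rm TV}(P,\tilde P)\le\eta$. For any index set $J$, the ratio
$$\Lambda=\prod_{t\in J}\frac{\tilde P(U_t\mid U_{<t})}{P(U_t\mid U_{<t})}$$
satisfies $\mathbb E_P(\sqrt\Lambda-1)^2\le4\eta$. In particular, $P(\Lambda\notin[1/4,4])\le16\eta$.

*Proof.* Let $x=\sqrt\Lambda$, and define $y$ in the same way from the complement of $J$. By substitution, each of $x^2$, $y^2$ and $x^2y^2$ has mean at most $1$. By (1), $\mathbb E\,xy=\rho(P,\tilde P)\ge1-\eta$. Thus $\mathbb E(x-y)^2\le2\eta$ and $\mathbb E(xy-1)^2\le2\eta$.

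If $x$ and $y$ lie on the same side of $1$, then $|x-1|\le|xy-1|$. Otherwise $|x-1|\le|x-y|$. This proves the first claim, and Markov's inequality gives the second. ∎

Now consider a tree with a chosen *observer* node, and let $R$ be the transcripts on the edges at the observer. For any edge $e$, split the chain rule as
$$P(Z_e)=I_eO_e,\qquad P(Z_e\mid R)=I_e^RO_e^R.$$
Here $I$ collects the factors of messages traveling toward the observer, and $O$ collects the others. Thus $I_e$ and $O_e$ are the factors of the far and near sides of $e$. Define the *flow* on $e$ by
$$\ell_e=\ln(I_e^R/I_e).$$
This is a pointwise quantity modeled on directed information (Massey, 1990). An edge $a\ne e$ lies *beyond* $e$ if $e$ separates it from the observer.

**Lemma 4.** Let $H(R)$ be the entropy of $R$ in nats.

(i) $\mathbb E\exp(-\ell_e)\le1$ and $\mathbb E\,\ell_e^+\le H(R)+1$.

(ii) If $a$ lies beyond $e$, then $\mathbb E\exp(\ell_a-\ell_e)\le1$.

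(iii) If distinct edges $a,b$ lie beyond $e$ and neither lies beyond the other, then $\mathbb E\exp(\ell_a+\ell_b-\ell_e)\le1$.

*Proof.* Substitution in $P(R)I_e^RO_e^R$ shows that $I_e/I_e^R$ and $O_e/O_e^R$ have mean at most $1$. Bayes' rule gives
$$\exp(\ell_e)=\frac{P(R\mid Z_e)}{P(R)}\cdot\frac{O_e}{O_e^R}.\tag{C.1}$$
Hence $\ell_e^+\le\ln(1/P(R))+O_e/O_e^R$, which proves (i).

For (iii), factorization gives $P(Z_e,Z_a,Z_b)=O_eI_aI_bW$, where $W$ is the factor of the part between the three edges. Given $Z_e$, the variable $R$ is independent of $(Z_a,Z_b)$. By (C.1),
$$P(R,Z_e,Z_a,Z_b)\exp(\ell_a+\ell_b-\ell_e)=P(R)\,O_e^R\,I_a^R\,I_b^R\,W$$
on the support of $P$. After $P(R)$, the right side has exactly one factor for each message on the three edges. Each factor is a conditional probability given $R$ and earlier messages. The right side therefore sums to at most $1$.

Omitting $b$ proves (ii). ∎

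## Appendix D. Proof of Theorem 2

Put $M=400$, $N=10^7$ and $\eta=N\varepsilon=10^{-4}$. Suppose, for a contradiction, that
$$\ln(2+NB)\le k/M.\tag{D.1}$$

Steps 1–3 concern chain 1 in the tree $\mathcal T_1$, with observer $p$. In Steps 1 and 2 we run $N$ independent copies of the algorithm in parallel. The repeated algorithm has cost $NB$ and leakage at most $\eta$, and $H(R)\le4NB\ln2\le3NB$.

**Step 1: Few dead arms carry a large flow.** Fix $\sigma$. Let $\lambda_0$ be the flow on the edge from $p$ to the first center. Let $\lambda_j$ and $\lambda'_j$ be the flows on the edges from the $j$-th center into its live and dead arms. Then
$$\lambda_j^++(\lambda'_j)^+\le\lambda_{j-1}^++\xi_j,\qquad \xi_j=(\lambda_j+\lambda'_j-\lambda_{j-1})^++\lambda_j^-+(\lambda'_j)^-.$$
Since $x^+\le\exp(x)$, Lemma 4 gives $\mathbb E\,\xi_j\le3$.

Let $\Gamma_j$ be the event $\lambda'_j\ge\max(\lambda_j,M)-6$. On $\Gamma_j$ we have
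$$\lambda'_j\ge\tfrac12(M+\lambda_j^+)-6\ge\tfrac13(M+\lambda_j^+).$$
As $\ln(4/3)>1/4$, it follows that
$$\ln(M+\lambda_j^+)+\tfrac14\mathbf 1_{\Gamma_j}\le\ln\big(M+\lambda_j^++(\lambda'_j)^+\big)\le\ln(M+\lambda_{j-1}^+)+\frac{\xi_j}{M}.$$
Sum over $j$ and take means. Jensen's inequality, Lemma 4(i) and (D.1) yield
$$\frac14\sum_{j=1}^kP_\sigma(\Gamma_j)\le\ln\Big(1+\frac{3NB+1}{M}\Big)+\frac{3k}M\le\frac{4k}M.$$
We may therefore fix an index $j$ such that, for uniformly random $\sigma$,
$$\mathbb E_\sigma P_\sigma(\Gamma_j)\le16/M.\tag{D.2}$$

**Step 2: Privacy transfers the bound to the live arm.** Let $\tilde\sigma$ differ from $\sigma$ only at fork $j$. Let $a$ and $b$ be the edges from its center into the arms that are live and dead under $\sigma$.

The center has the same $r$-hop neighborhood in both trees. The two joint laws of its three transcripts are therefore within $\eta$. The conditional law of $R$ given these transcripts is the same in both trees, because the side containing $p$ is unchanged. Hence the two laws of $(R,Z_a,Z_b)$ are within $\eta$.

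Write $\tilde\ell$ for the flows defined by $\tilde\sigma$, viewed as functions of $(R,Z_a,Z_b)$. Apply Lemma 3 to the four ratios between the two versions of $I_a$, $I_a^R$, $I_b$ and $I_b^R$. Outside an event of $P_\sigma$-probability at most $64\eta$,
$$|\tilde\ell_a-\ell_a|\le2\ln4<3,\qquad|\tilde\ell_b-\ell_b|<3.$$

Suppose these bounds hold, $\ell_a\ge M$, and $\Gamma_j$ fails. Then $\ell_b<\ell_a$, so $\tilde\ell_a\ge\max(\tilde\ell_b,M)-6$. This is the event $\Gamma_j$ of the configuration $\tilde\sigma$. Consequently,
$$P_\sigma(\lambda_j\ge M)\le P_\sigma(\Gamma_j)+P_{\tilde\sigma}(\Gamma_j)+65\eta.$$

The edge $e_1$ lies beyond $a$. By Lemma 4(ii) and Markov's inequality, $P_\sigma(\ell_{e_1}-\lambda_j\ge M)\le\exp(-M)$. Together with (D.2), this gives
$$\mathbb E_\sigma P_\sigma(\ell_{e_1}\ge2M)\le32/M+65\eta+\exp(-M)<1/10.$$
Thus $P_\sigma(\ell_{e_1}<2M)\ge1/2$ for more than $4/5$ of all configurations.

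**Step 3: Return to a single run.** Take such a configuration, and let $\ell$ be the flow on $e_1$ for the original algorithm. The flow of the repeated algorithm is a sum of $N$ independent copies of $\ell$. Hence $\rho=\mathbb E\exp(-\ell/2)$ satisfies $\rho^N\ge\frac12\exp(-M)$, and so
$$\rho^2\ge1-(2M+2)/N>1-10^{-4}.$$
Applying (1) to the laws $P(R,Z_{e_1})$ and $P(R)I_{e_1}O_{e_1}^R$ gives
$$\mathbb E\big(1-\exp(-\ell)\big)^+\le0.01.\tag{D.3}$$

The same argument applies to each of the four chains, and each excludes less than $1/5$ of the configurations. Fix $\sigma$ such that (D.3) holds for both observers $p$ and $p'$, both on $e_1$ in $\mathcal T_1$ and on $e_2$ in $\mathcal T_2$. Only the original algorithm is used from now on.

**Step 4: The observers are nearly independent.** Let $X$ and $Y$ be the transcripts at $p$ and $p'$. Let $P_1$ and $P_2$ denote laws in $\mathcal T_1$ and $\mathcal T_2$.

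In $\mathcal T_1$, put $Z=Z_{e_1}$. Let $I$ refer to its messages toward $p$, and $O$ to its messages toward $p'$. The flows for the two observers are $\ell=\ln(I^X/I)$ and $\ell'=\ln(O^Y/O)$. Since $X$ and $Y$ are independent given $Z$, on the support of $P_1$ we have
$$P_1(X,Y,Z)=P_1(X)P_1(Y)\frac{I^XO^XI^YO^Y}{IO}=Q\exp(\ell+\ell'),$$
where $Q=P_1(X)P_1(Y)O^XI^Y$. This $Q$ is a probability law whose $(X,Y)$-marginal is $P_1(X)P_1(Y)$.

For $x,y\ge0$ we have $(1-xy)^+\le(1-x)^++(1-y)^+$. By (1) and (D.3), $P_1(X,Y)$ is therefore within $0.02$ of $P_1(X)P_1(Y)$. The same holds for $P_2$.

Each of $p,p'$ has the same $r$-hop neighborhood in both trees. Its two marginal laws are thus within $\varepsilon$, and
$$d_{\rm TV}\big(P_1(X,Y),P_2(X,Y)\big)\le0.04+2\varepsilon.\tag{D.4}$$

**Step 5: Close the cycle.** Let $P_G$ denote laws in $\mathcal G_\sigma$, and $P_F$ laws in the forest $\mathcal G_\sigma-e_1-e_2$. The local rules can be run on this forest, and we assume no guarantee there.

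Apply factorization to four parts: $\{p\}$, $\{p'\}$, chains 1 and 3 together, and chains 2 and 4 together. The third factor depends only on whether $e_1$ is present, and the fourth only on whether $e_2$ is present. As in the cut-and-paste lemma of Bar-Yossef et al. (2004),
$$P_G(X,Y)\,P_F(X,Y)=P_1(X,Y)\,P_2(X,Y).$$
So $\rho(P_G,P_F)=\rho(P_1,P_2)$ for the laws of $(X,Y)$. By (1) and (D.4),
$$d_{\rm TV}\big(P_G(X),P_F(X)\big)\le\sqrt{0.08+4\varepsilon}<0.29.$$

Next, factorize over $p$ and its two branches:
$$P_1(X)=\varphi\,\bar g_1g_2,\qquad P_2(X)=\varphi\,g_1\bar g_2,\qquad P_F(X)=\varphi\,g_1g_2.$$
Here $\varphi$ is the factor of $p$, $g_i$ is the factor of chain $i$ when $e_i$ is absent, and $\bar g_i$ is the factor of that whole branch when $e_i$ is present.

Apply Lemma 3 to $P_1(X)$ and $P_2(X)$, which are within $\varepsilon$, with $J$ the messages from chain 1 to $p$. Then $\Lambda=g_1/\bar g_1=P_F(X)/P_1(X)$, so
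$$d_{\rm TV}\big(P_1(X),P_F(X)\big)=\mathbb E(1-\Lambda)^+\le2\,\mathbb E\big|1-\sqrt\Lambda\big|\le4\sqrt\varepsilon.$$

Altogether, $d_{\rm TV}(P_G(X),P_1(X))<0.3$. Given $X$, the coins of $p$ have the same conditional law in both graphs, so its two output laws are also within $0.3$. However, $p$ must output "AP" with probability at least $2/3$ in $\mathcal T_1$ and at most $1/3$ in $\mathcal G_\sigma$. This contradiction refutes (D.1). ∎

## Appendix E. Proof of Theorem 3

**A cheaper sampler.** We replace Algorithm 1 as follows. Each non-isolated node $x$ of $\mathcal H$ chooses two neighbors $\mathrm{in}(x)$ and $\mathrm{out}(x)$, uniformly and independently.

For each neighbor $u$ and each set $S$ with $x\in S$ and $u\notin S$, node $x$ sends $u$ a bit $z(x,u,S)$ in round $|S|$. If $u=\mathrm{out}(x)$ and $\mathrm{in}(x)\in S$, this bit is a copy of $z(\mathrm{in}(x),x,S\setminus\{x\})$. Otherwise it is fresh and uniform.

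Node $a$ outputs $y=z(a,\mathrm{out}(a),\{a\})$. Node $b$ draws a uniform set $S\subseteq\mathcal V$ and outputs $y'=z(\mathrm{in}(b),b,S)$. An undefined output is replaced by a fresh bit.

Each sent bit is copied at most once, and its label $S$ contains every node that has sent it. Hence no node receives the same fresh bit twice, or a bit that it drew itself. Every node again receives independent uniform bits.

Both outputs are uniform, and the bias of $y\oplus y'$ is the probability that $y'$ is a copy of $y$. This probability is zero if $a$ and $b$ are disconnected. Otherwise it is at least $(2\Delta^2)^{-n}$, as the choices along one fixed path show.

**Hiding the size of the bias.** Use this sampler in the variant of Theorem 1(b). The bits of $E_2\oplus\dots\oplus E_d$ have bias $0$ if $v$ is an AP. Otherwise their bias is some $\pi\in[\pi_0,1]$, where $\pi_0=(2\Delta^2)^{-n\Delta}$.

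Before replying, $a_1$ draws $U$ uniformly from $[0,\varepsilon^{-1}\log_2(1/\pi_0)]$. It then XORs independent noise of bias $2^{-U}$ onto each bit of its reply.

If $v$ is an AP, the replies are still uniform. Otherwise, given $U$, their law depends only on $\mathcal N_v$ and $U+\log_2(1/\pi)$. Changing $\pi$ shifts this uniform variable by at most an $\varepsilon$ fraction of its range. The algorithm is therefore $(1,\varepsilon)$-private.

When $v$ is not an AP, the resulting bias is at least $\pi_0^{1+1/\varepsilon}$. So $L=O(\pi_0^{-2-2/\varepsilon})$ samples give error $1/3$. For fixed $\Delta$ and $\varepsilon$, the total cost is $2^{O(n)}$. ∎
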